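\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Optimal Elementary Bounds on the Kullback-Leibler Divergence for the von Mises-Fisher Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary formula that equals the Kullback-Leibler (KL) divergence between any two von Mises-Fisher (VMF) distributions in $d\ge2$ dimensions up to a factor $1\pm1/d$. We then construct formulas of degree $n$ with worst-case relative error $(2+d/n)^{-\Theta(n)}$, and prove that this rate is optimal for all $d$ and $n$. The same bounds hold for R\'enyi divergences of every finite positive order.
\end{abstract}

\section{Introduction}
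The VMF distribution is the basic model for data on the sphere $S^{d-1}$ \cite{MJ}. Diethe \cite{Diethe} stated an elementary upper bound, for odd $d$, on the KL-divergence between two such distributions. The exact divergence is known in terms of Bessel functions \cite{KA,KR,Najafi}, and elementary bounds for all $d$ were derived in \cite{KR,KLR} by inserting the inequalities of Amos \cite{Amos}. Inequalities for Bessel ratios and Tur\'anians have been sharpened many times \cite{Baricz,RS,Segura}, most recently to accuracy $O(d^{-3})$ in \cite{SS}. Closed-form substitutes for the normalising constant, found by integrating an approximate ratio, are used in \cite{KT,Peng}.

Inserting such inequalities term by term does not control the relative error, however sharp they are. The resulting error is of first order in the difference of the two concentrations, whereas the divergence is of second order. We prove three results on the relative error, each uniform over all pairs of distributions.
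\begin{itemize}
\item A one-line formula is correct to a factor $1\pm1/d$ (Theorem~\ref{t1}).
\item An explicit sequence of formulas has error $O(d^{-n-1})$ at level $n$, and also converges geometrically in $n$, uniformly in $d$ (Theorem~\ref{t2}).
\item Among formulas generated by a potential whose derivative involves at most one square root, this sequence is optimal up to a constant factor in the degree (Theorem~\ref{t3}).
\end{itemize}
To our knowledge, neither uniform relative bounds of this kind nor a limit on their accuracy have been given before.

\section{Preliminaries}
\subsection{Definitions}
Throughout, $d\ge2$ is an integer, $b=d/2$ and $\nu=d/2-1$. With $I_\alpha$ the modified Bessel function of the first kind, put for $j\ge2$
\[
Z_j(\kappa)=\Gamma(j/2)\Big(\frac2\kappa\Big)^{j/2-1}I_{j/2-1}(\kappa)=\sum_{k\ge0}\frac{(\kappa^2/4)^k}{k!\,(j/2)_k},\qquad A_j=\frac{Z_j'}{Z_j}.
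\]
The series gives
\begin{gather}
Z_j''+\frac{j-1}{\kappa}Z_j'=Z_j,\label{ode}\\
Z_j=Z_{j+2}+\frac{\kappa}{j}Z_{j+2}'=Z_{j+2}+\frac{\kappa^2}{j(j+2)}Z_{j+4}.\label{rec}
\end{gather}
If $x_{j,1}<x_{j,2}<\cdots$ are the positive zeros of $J_{j/2-1}$, then
\begin{equation}\label{prod}
Z_j(\kappa)=\prod_k\Big(1+\frac{\kappa^2}{x_{j,k}^2}\Big),\qquad \sum_k\frac1{x_{j,k}^2}=\frac1{2j},\qquad x_{j,1}>\frac j2.
\end{equation}
The product is in \cite[\S10.21]{DLMF}, and the sum is its coefficient of $\kappa^2$. The inequality holds because the first positive zero of $J_\alpha$ exceeds $\sqrt{(\alpha+1)(\alpha+5)}$ for $\alpha>-1$ \cite{Lorch}.

The Debye polynomials \cite[\S10.41]{DLMF} have $\deg U_k\le3k$ and are defined by $U_0=1$ and
\begin{equation}\label{debye}
U_{k+1}(w)=\tfrac12w^2(1-w^2)U_k'(w)+\tfrac18\int_0^w(1-5v^2)U_k(v)\,dv .
\end{equation}
We also need a standard comparison principle. Arguments of this type are a usual tool for Bessel ratios \cite{RS,Segura}.

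\begin{lemma}\label{comp}
Let $h\in C^1(0,\infty)$ be $O(\kappa^2)$ at $0$, and let $g\ge-1$ be continuous. If $\kappa h'+gh\ge0$, then $h\ge0$.
\end{lemma}
\begin{proof}
The function $h(\kappa)\exp\int_1^\kappa g(v)\,dv/v$ is nondecreasing and is $O(\kappa)$ at $0$.
\end{proof}

\subsection{The von Mises-Fisher distribution}
For a unit vector $\mu$ and $\kappa\ge0$, the distribution $M_d(\mu,\kappa)$ has density $e^{\kappa\mu'x}/Z_d(\kappa)$ with respect to the uniform probability measure on $S^{d-1}$. Its mean is $A_d(\kappa)\mu$, so $0\le A_d<1$. Together with \eqref{prod}, this gives for complex $\kappa$
\begin{equation}\label{growth}
|Z_d(\kappa)|,\ |Z_d'(\kappa)|\le Z_d(|\kappa|)\le\exp\min\{|\kappa|,\,|\kappa|^2/(2d)\}.
\end{equation}

Let $p=M_d(\mu_p,\kappa_p)$ be the prior and $q=M_d(\mu_q,\kappa_q)$ the posterior. A \emph{potential} is an even function $\varphi\in C^2(\mathbb R)$. Put $f(t)=\varphi(\|(1-t)\kappa_p\mu_p+t\kappa_q\mu_q\|_2)$ and
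\begin{align*}
B_\varphi=B^1_\varphi&=f(0)-f(1)+f'(1)=\varphi(\kappa_p)-\varphi(\kappa_q)+\varphi'(\kappa_q)(\kappa_q-\kappa_p\mu_p'\mu_q),\\
B^\alpha_\varphi&=\frac{f(\alpha)-\alpha f(1)-(1-\alpha)f(0)}{\alpha-1}\qquad(\alpha>0,\ \alpha\ne1).
\end{align*}
For $\psi=\log Z_d$, direct integration shows that $B_\psi=\KL(q\|p)$ and that $B_\psi^\alpha$ is the R\'enyi divergence $\mathrm R_\alpha(q\|p)$; see \cite{KR}. We write $\mathrm R_1=\KL$.

\begin{lemma}\label{transfer}
If two potentials satisfy $\varphi_1''\le\varphi_2''$, then $B^\alpha_{\varphi_1}\le B^\alpha_{\varphi_2}$ for all $\alpha>0$ and all $p,q$.
\end{lemma}
\begin{proof}
The potential $\varphi=\varphi_2-\varphi_1$ is even and convex, hence nondecreasing on $[0,\infty)$. So $f$ is convex, which gives $B^\alpha_\varphi\ge0$.
\end{proof}

\section{KL-Divergence for the VMF Distribution}
\subsection{General Case}
The bound of \cite{Diethe} does not hold as stated: for $d=5$, $\mu_p=\mu_q$, $\kappa_q=1$ and $\kappa_p=2$, its right side is $-4\log2$. We replace it by the following.

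\begin{theorem}\label{t1}
Let $d\ge2$ and $\kappa_p,\kappa_q\ge0$. Put $r_i=d/2+\sqrt{\kappa_i^2+d^2/4}$ for $i\in\{p,q\}$, and
\[
D=\frac d2\log\frac{r_q}{r_p}+\frac{\kappa_p^2}{r_p}-\frac{\kappa_p\kappa_q}{r_q}\,\mu_p'\mu_q .
\]
Then
\[
\Big(1-\frac1d\Big)D\le\KL(q\|p)\le\Big(1+\frac1d\Big)D,
\]
and the factor $1-1/d$ is best possible for every $d$. The same inequalities hold between $\mathrm R_\alpha(q\|p)$ and $B^\alpha_{\varphi_0}$ for all $\alpha>0$, where $\varphi_0=R-b\log(b+R)$ and $R=\sqrt{\kappa^2+b^2}$.
\end{theorem}

\begin{proof}
Let $w=b/R$. Then
\[
\varphi_0'=\frac{\kappa}{b+R},\qquad \varphi_0''=\frac{b}{R(R+b)}=\frac{b(1-w)}{\kappa^2},\qquad \kappa w'=-w(1-w^2),
\]
and $D=B_{\varphi_0}$. By Lemma~\ref{transfer} it is enough to prove, for $\kappa>0$,
\begin{equation}\label{hess}
(1-1/d)\,\varphi_0''\le\psi''\le(1+1/d)\,\varphi_0''.
\end{equation}
Put $y=\kappa A_d$ and $V=\kappa^2\psi''$. By \eqref{ode},
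\begin{equation}\label{ric}
V=\kappa^2-y^2-(d-1)y,\qquad \kappa y'=y+V.
\end{equation}

Write $y=(1+h)(R-b)$, so that $h>-1$ and $h=O(\kappa^2)$. Substitution in \eqref{ric} gives
\[
\kappa h'+gh=1-w,\qquad g=R+b+(1+h)(R-b)-(1-w).
\]
Here $g\ge d+(1-w)(R-1)\ge d$, and $1-w$ is increasing. Lemma~\ref{comp}, applied to $h$ and to $(1-w)/d-h$, yields
\begin{equation}\label{hbound}
0\le h\le(1-w)/d .
\end{equation}

Define $\mathcal E[X]=\kappa X'+(2y+d-3)X-(d-1)y$. Differentiating \eqref{ric} shows that $\mathcal E[V]=0$. For $X_c=c\kappa^2\varphi_0''=cb(1-w)$, using $y=(1+h)b(1-w)/w$, we find
\[
\frac{w\,\mathcal E[X_c]}{b(1-w)}=(cd-d+1)-cw(3-w-w^2)-h\big(cdw-(cd-d+1)\big).
\]
For $c=1-1/d$ the right side is negative, since $cd-d+1=0$ and $h\ge0$. For $c=1+1/d$ we have $cd-d+1=2$. On $[0,1]$ the cubic $w(3-w-w^2)$ is largest at $w=(\sqrt{10}-1)/3$, where it is less than $1.27$. By \eqref{hbound},
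\[
h\big((d+1)w-2\big)\le\max_{0\le w\le1}\frac{(1-w)((d+1)w-2)}d=\frac{(d-1)^2}{4d(d+1)}.
\]
So the right side exceeds $2-\frac32(1.27)-\frac1{24}>0$ if $d=2$, and $2-\frac43(1.27)-\frac14>0$ if $d\ge3$. Since $2y+d-3\ge-1$, Lemma~\ref{comp} applies to $V-X_{1-1/d}$ and to $X_{1+1/d}-V$. This proves \eqref{hess}.

For sharpness, take $\mu_p=\mu_q$ and $\kappa_p=2\kappa_q\to\infty$. By \cite[\S10.40]{DLMF},
\[
\psi=\kappa-\tfrac{d-1}2\log\kappa+\text{const}+o(1),\qquad A_d=1-\tfrac{d-1}{2\kappa}+O(\kappa^{-2}).
\]
Hence $\KL\to\frac{d-1}2(1-\log2)$, while $D\to\frac d2(1-\log2)$.
\end{proof}

\subsection{Arbitrary Accuracy}
Debye's expansion is only asymptotic, so adding terms does not give arbitrary accuracy in a fixed dimension. We apply it in a higher dimension and descend by \eqref{rec}. This device is familiar from the numerical evaluation of Bessel functions (compare \cite{Amos} and \cite[\S10.74]{DLMF}). What we need in addition is control of the relative error in $\psi''$.

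Fix integers $n,m\ge1$. In this subsection put
\[
\lambda=\nu+m,\quad J=d+2m,\quad R=\sqrt{\kappa^2+\lambda^2},\quad w=\frac\lambda R,\quad S(w)=\sum_{k<n}\frac{U_k(w)}{\lambda^k}.
\]
Define
\begin{align*}
T_J&=e^{R-\lambda}\Big(\frac{2\lambda}{\lambda+R}\Big)^{\lambda}w^{1/2}\,\frac{S(w)}{S(1)},\qquad T_{J-2}=T_J+\frac{\kappa}{J-2}T_J',\\
T_j&=T_{j+2}+\frac{\kappa^2}{j(j+2)}T_{j+4}\qquad(j=J-4,J-6,\dots,d).
\end{align*}
Since $\kappa^2=R^2-\lambda^2$ and $\kappa\,d/d\kappa=(R-\lambda^2/R)\,d/dR$, we have
\begin{equation}\label{form}
\varphi_{n,m}:=\log T_d=R-\lambda\log(\lambda+R)-\tfrac12\log R+\log L(R),
\end{equation}
where $L$ is a Laurent polynomial with exponents in $[-3n,m]$.

\begin{theorem}\label{t2}
If $\lambda\ge\max\{4n,100\}$, then $\varphi_{n,m}$ is a potential, and for all $p,q$ and $\alpha>0$,
\[
\big|B^\alpha_{\varphi_{n,m}}-\mathrm R_\alpha(q\|p)\big|\le\frac{1600}{d-1}\,n!\Big(\frac4\lambda\Big)^n\,\mathrm R_\alpha(q\|p).
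\]
\end{theorem}

\begin{proof}
Let $t=n!(4/\lambda)^n$, so that $t\le4/\lambda\le1/25$. We bound $e_j=T_j/Z_j-1$ in the region
\[
\Omega=\{\kappa\in\mathbb C:\Re\kappa^2\ge-b^2/5\}
\]
and then use Cauchy's estimate. This region is star-shaped about $0$. By \eqref{prod}, no $Z_j$ with $j\ge d$ vanishes on it. Since $\lambda\ge b$, on $\Omega$ we have $\Re R>0$ and $|w|\le\sigma:=\sqrt5/2$.

\emph{Step 1: the polynomials.} Let $\|\sum a_iw^i\|=\sum|a_i|\sigma^i$. The operator in \eqref{debye} sends $w^i$ to
\[
\Big(\frac i2+\frac1{8(i+1)}\Big)w^{i+1}-\Big(\frac i2+\frac5{8(i+3)}\Big)w^{i+3},
\]
so it multiplies the norm of $w^i$ by at most $\sigma(9i/8+37/96)$. Thus $\|U_{k+1}\|\le(3.78k+0.44)\|U_k\|$. It follows that $\|U_1\|\le\frac12$, that $\|U_2\|\le0.44\cdot4.22<2$, and by induction that
\[
\|U_k\|\le4^k(k-1)!/8\qquad(k\ge1).
\]
In particular $|S(w)-1|\le\frac18\,n\,\frac4\lambda\le\frac18$ on $\Omega$.

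On a ray from $0$ in $\Omega$, put $z=\kappa/\lambda$ and $u=|z|^2$. Then $|1+z^2|^2\ge\frac35+u^2\ge\frac38(1+u)^2$, so
\[
\int|dw|=\int\frac{du}{2|1+z^2|^{3/2}}\le(8/3)^{3/4}<2\sigma .
\]
Since $|U_k'(w)|\le3k\|U_k\|/\sigma$, along the ray we obtain
\begin{equation}\label{var}
\int|dU_k|\le\tfrac34\,4^kk! .
\end{equation}

\emph{Step 2: dimension $J$.} This step follows Olver's method \cite[Ch.~10]{Olver}. Let $\lambda\xi=R+\lambda\log(\kappa/(\lambda+R))$, and let a dot denote
\[
\frac d{d\xi}=w\kappa\frac d{d\kappa}=-w^2(1-w^2)\frac d{dw}.
\]
Because $\Re R>0$, the real part of $\xi$ increases from $-\infty$ along the ray. Write $Z_J=e^{R-\lambda}(2\lambda/(\lambda+R))^\lambda w^{1/2}F$. Equations \eqref{ode} and \eqref{debye} become
\[
\ddot F+2\lambda\dot F=2\dot U_1F,\qquad 2\dot U_{k+1}=-\ddot U_k+2\dot U_1U_k .
\]
Hence $E=S(1)F-S(w)$ satisfies $\ddot E+2\lambda\dot E=2\dot U_1E+2\lambda^{1-n}\dot U_n$. Both $E$ and $\dot E$ are $O(\kappa^2)$ at $0$. Two integrations along the ray give
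\[
E(\xi)=\int^{\xi}\big(1-e^{2\lambda(\eta-\xi)}\big)\big(\lambda^{-1}E\dot U_1+\lambda^{-n}\dot U_n\big)(\eta)\,d\eta .
\]
The kernel has modulus at most $2$. By \eqref{var} and Gronwall's inequality, $|E|\le\frac32te^{6/\lambda}\le1.6t$. Therefore
\begin{equation}\label{eJ}
|e_J|=\frac{|E|}{|S(w)+E|}\le\frac{1.6t}{7/8-0.064}\le2t\qquad\text{on }\Omega .
\end{equation}

\emph{Step 3: descent.} For $\kappa\in\Omega$ and $x>b$,
\[
\Re\frac{\kappa^2}{\kappa^2+x^2}\ge1-\frac{x^2}{x^2-b^2/5}\ge-\frac{b^2}{4x^2}.
\]
Summing over the zeros in \eqref{prod} gives $\Re(\kappa A_{j+2})\ge-b^2/(4(j+2))\ge-j/16$ for $j\ge d$. So $\gamma_j=\kappa A_{j+2}/(j+\kappa A_{j+2})$ satisfies $|\gamma_j|\le1$. By \eqref{rec}, $\gamma_j=1-Z_{j+2}/Z_j$, and the definition of the $T_j$ gives
\begin{equation}\label{diff}
e_{J-2}-e_J=\frac{\kappa e_J'}{J-2+\kappa A_J},\qquad e_j-e_{j+2}=-\gamma_j(e_{j+2}-e_{j+4}).
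\end{equation}

Fix a real $\kappa_0\ge0$ and let $r^2=\kappa_0^2/2+b^2/5$. The disc $|\kappa-\kappa_0|\le r$ lies in $\Omega$, because for $\kappa=u+iv$ in it,
\[
u^2-v^2\ge u^2+(u-\kappa_0)^2-r^2\ge-b^2/5.
\]
On the concentric disc of radius $r/2$ we have $|\kappa|\le2r$, and $|e_J'|\le4t/r$ by \eqref{eJ}. Since $J-2=2\lambda$, each of the $m$ differences in \eqref{diff} has modulus at most $8t/(\frac{15}8\lambda)\le5t/\lambda$ there. As $m\le\lambda$, we get $|e_d|\le7t<1$ and $|\log(1+e_d)|\le7t/(1-7t)\le10t$ on the smaller disc.

Thus $T_d(\kappa_0)>0$, and Cauchy's estimate gives
\[
|\varphi_{n,m}''(\kappa_0)-\psi''(\kappa_0)|\le80t/r^2.
\]
On the other hand, \eqref{hess} gives
\[
\psi''(\kappa_0)\ge\frac{d-1}{4(\kappa_0^2+b^2)}\ge\frac{d-1}{20r^2}.
\]
So $|\varphi_{n,m}''-\psi''|\le\frac{1600t}{d-1}\psi''$, and Lemma~\ref{transfer} completes the proof.
\end{proof}

The choice $m=4n+100$ is always allowed. The relative error is then $O(d^{-n-1})$ for fixed $n$, and at most $1600\,n!/n^n$ in every dimension. We have not optimised the constants.

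\subsection{Optimality}
Say that a potential $\varphi$ has \emph{degree at most $n$} if
\begin{equation}\label{alg}
P_0+P_1\varphi'+P_2\varphi'^2=0\qquad\text{on }[0,\infty)
\end{equation}
for some real polynomials $P_0,P_1,P_2$ in $\kappa$ of degree at most $n$, not all zero. The coefficients may depend on $d$ in any way. The definition covers every potential whose derivative is a rational function of $\kappa$ and the square root of one polynomial. Examples are the integrated Amos bounds, the potential of \cite{Peng}, and \eqref{form}.

Let $\varepsilon(d,n)$ be the infimum of those $\varepsilon$ for which some potential of degree at most $n$ satisfies
\[
|B_\varphi-\KL(q\|p)|\le\varepsilon\,\KL(q\|p)\qquad\text{for all }p,q.
\]

\begin{theorem}\label{t3}
There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $n\ge1$,
\[
(2+d/n)^{-Cn}\le\varepsilon(d,n)\le(2+d/n)^{-cn}.
\]
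\end{theorem}

In the rest of this subsection $\Lambda=(2+d/n)^n$ and $M=n(n+d)$, and $X\lesssim Y$ means $X\le\Lambda^CY$ with $C$ absolute. The quantities $2^n$, $d$, $M$, $n^n/n!$ and $(1+d/n)^n$ are all $\lesssim1$.

We regard $Z=Z_d$ as a power series in $s=\kappa^2$. Put $\vartheta=s\,d/ds$ and $\|\sum a_ks^k\|=\sum|a_k|M^k$. This norm is submultiplicative and does not increase under truncation. By \eqref{growth}, $Z$ and $\vartheta Z=\frac12\kappa A_dZ$ have norm $\lesssim1$, and have modulus $\lesssim1$ for $|s|\le4M$.

The lower bound rests on the following measure of linear independence. Its proof starts from an observation that is classical in Hermite-Pad\'e approximation (see \cite{Nest}): the Taylor coefficients of such a form are a hypergeometric term times a polynomial in the index.

\begin{lemma}\label{indep}
Let $Q_0,Q_1,Q_2$ be polynomials in $s$ of degree at most $n$, and put
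\[
H=Q_0Z^2+Q_1Z\,\vartheta Z+Q_2(\vartheta Z)^2,\qquad \delta=\max_{|s|\le M}|H(s)|.
\]
Then $\|Q_i\|\lesssim\delta$ for $i=0,1,2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the coefficients of $H$.} Equation \eqref{ode} reads $\vartheta(\vartheta+\nu)Z=sZ/4$. If $y_1,y_2$ solve this equation and $G=y_1y_2$, then
\[
\vartheta(\vartheta+\nu)G=2\,\vartheta y_1\,\vartheta y_2+\tfrac s2G,\qquad(\vartheta+2\nu)(\vartheta y_1\,\vartheta y_2)=\tfrac s4\vartheta G .
\]
Consequently
\begin{gather}
\vartheta(\vartheta+\nu)(\vartheta+2\nu)G=s(\vartheta+\nu+\tfrac12)G,\label{third}\\
Q_0y_1y_2+\tfrac12Q_1(y_1\vartheta y_2+y_2\vartheta y_1)+Q_2\,\vartheta y_1\,\vartheta y_2=\mathcal LG,\label{polar}
\end{gather}
where, with $N=n+1$ and polynomials $\ell_i$ of degree at most $2$,
\[
\mathcal L=Q_0-\tfrac s4Q_2+\tfrac12Q_1\vartheta+\tfrac12Q_2\vartheta(\vartheta+\nu)=\sum_{i=0}^Ns^i\ell_i(\vartheta).
\]
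Define
\begin{gather*}
\beta(x)=\frac{x(x+\nu)(x+2\nu)}{x+\nu-\frac12},\qquad \Delta(x)=\prod_{k=0}^{n}(x-k+\nu-\tfrac12),\\
g(x)=\sum_{i=0}^N\ell_i(x-i)\prod_{k=0}^{i-1}\beta(x-k).
\end{gather*}
Then $\Delta g$ is a polynomial of degree at most $K=3N+2\le8n$. Write $Z^2=\sum c_js^j$ and $H=\mathcal LZ^2=\sum h_js^j$. By \eqref{third}, $c_{j-1}=\beta(j)c_j$ for $j\ge1$. So $h_j=c_jg(j)$ for $j\ge N$.

\emph{Step 2: extrapolation.} For $1\le j\le10n$ we have $0<\beta(j)\le2j(j+2\nu)\le200M$, and hence $c_j\ge(200M)^{-j}$. Cauchy's estimate gives $|h_j|\le\delta M^{-j}$. So at the $K+1$ integers $N\le j\le N+K\le10n$,
\[
|\Delta(j)g(j)|\le(10n+d)^N200^{10n}\delta\lesssim n^N\delta .
\]
Lagrange interpolation at these points gives, for every $x$,
\[
|(\Delta g)(x)|\lesssim n^N\delta\,\frac{2^K(|x|+10n)^K}{K!}\lesssim n^N\delta\,(1+|x|/n)^K .
\]
Suppose that $x\in\frac12\mathbb Z$ and $\Delta(x)\ne0$. The factors of $\Delta(x)$ are then distinct nonzero elements of $\frac12\mathbb Z$, so $|\Delta(x)|\ge N!/4^N$. For such $x$,
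\begin{equation}\label{extra}
|g(x)|\lesssim\delta\,(1+|x|/n)^{8n}.
\end{equation}

\emph{Step 3: the case $\nu>2n$.} We use a second, truncated solution $Y=s^{-\nu}W$, where
\[
W=\sum_{k=0}^n\frac{(s/4)^k}{k!\,(1-\nu)_k}.
\]
Since $|(1-\nu)_k|\ge(\nu/2)^k$ and $M\le4n\nu$, we have $\|W\|\le e^{2n}$. For $l=0,1,2$ let
\[
G_l=Z^{2-l}Y^l=s^{-l\nu}\sum_jc_j^{(l)}s^j.
\]
Identities \eqref{third} and \eqref{polar} hold for $G_l$ up to terms of order $s^{n+1-l\nu}$. For $0\le j\le n$ we have $\Delta(j-l\nu)\ne0$: its factors are positive if $l=0$, non-integers if $l=1$, and negative if $l=2$. So \eqref{third} gives $c^{(l)}_{j-1}=\beta(j-l\nu)c_j^{(l)}$ for $1\le j\le n$.

Because $\beta(-l\nu)=0$, the terms with $i>j$ in $g(j-l\nu)$ vanish. For $j\le n$, the coefficient of $s^j$ in $s^{l\nu}\mathcal LG_l$ is therefore $c_j^{(l)}g(j-l\nu)$. As $|j-l\nu|\le d$, \eqref{extra} shows that the truncation of $s^{l\nu}\mathcal LG_l$ to degree $n$ has norm $\lesssim\delta\|Z^{2-l}W^l\|\lesssim\delta$.

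By \eqref{polar}, these three series are, modulo $s^{n+1}$, the entries of $\mathbf W^{\mathsf T}\mathbf Q\mathbf W$, where
\[
\mathbf Q=\begin{pmatrix}Q_0&Q_1/2\\Q_1/2&Q_2\end{pmatrix},\qquad
\mathbf W=\begin{pmatrix}Z&W\\\vartheta Z&(\vartheta-\nu)W\end{pmatrix}.
\]
The differential equation gives $\vartheta\det\mathbf W\equiv0$, so $\det\mathbf W\equiv-\nu$ modulo $s^{n+1}$. Hence
\[
\nu^2\mathbf Q\equiv(\operatorname{adj}\mathbf W)^{\mathsf T}(\mathbf W^{\mathsf T}\mathbf Q\mathbf W)\operatorname{adj}\mathbf W\pmod{s^{n+1}}.
\]
The entries of $\mathbf W$ have norm $\lesssim1$ and $\deg Q_i\le n$, so $\|Q_i\|\lesssim\delta$.

\emph{Step 4: the case $\nu\le2n$.} Now $d\le6n$ and $n^2\le M\le7n^2$. By \eqref{extra}, $|h_j|\lesssim\delta c_je^{8j}$ for $j\ge N$. For $j<N$ we have $|h_j|\le\delta M^{-j}$. Summing and using \eqref{growth},
\begin{equation}\label{far}
|H(s)|\lesssim\delta\qquad(|s|\le(14n)^2).
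\end{equation}

Let $u(x)=Z|_{s=-x^2}$, so that $\vartheta Z=xu'/2$ and $u''+(d-1)u'/x+u=0$. By this equation, $x^{2d}(u^2+u'^2)$ is nondecreasing. By \eqref{prod} and the inequality $1-v\ge e^{-2v}$ on $[0,\frac14]$, we have $u(d/4)\ge e^{-d/16}$. So for $d\le x\le14n$,
\begin{equation}\label{energy}
u^2+u'^2\ge e^{-d/8}\Big(\frac d{4x}\Big)^{2d}\ge e^{-d/8-8x}\gtrsim1 .
\end{equation}

The positive zeros of $u$ and $u'$ are those of $J_\nu$ and $J_{\nu+1}$. For $a\in\{\nu,\nu+1\}$, the function $\sqrt xJ_a(x)$ solves $v''+(1-(a^2-\frac14)/x^2)v=0$. The coefficient lies in $[\frac34,\frac{17}{16}]$ for $x\ge d$. By Sturm comparison, each of $u,u'$ has zeros $x_0<\dots<x_n$ in $[d,d+4(n+1)]\subset[d,14n]$ with gaps at least $3$.

By \eqref{far} and \eqref{energy}, $|Q_2(-x_k^2)|\lesssim\delta$ at these zeros of $u$, and $|Q_0(-x_k^2)|\lesssim\delta$ at those of $u'$. Since $|x_k^2-x_l^2|\ge(k-l)^2$, the Lagrange basis polynomials for the nodes $-x_k^2$ have norm at most
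\[
\frac{(M+196n^2)^n}{(k!\,(n-k)!)^2}\lesssim1 .
\]
Thus $\|Q_0\|,\|Q_2\|\lesssim\delta$. Finally, on $[M/2,M]$ we have $Z\ge1$ and $\vartheta Z\ge s/(2d)\ge\frac14$, so $|Q_1|\lesssim\delta$ there. Interpolation at $n+1$ equally spaced points of this interval gives $\|Q_1\|\lesssim\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
\emph{Lower bound.} Let $\varphi$ satisfy \eqref{alg} and have relative error $\varepsilon\le1$. Taking $\kappa_p=\kappa_q$ and $\mu_p'\mu_q=0$ gives $|\varphi'-A_d|\le\varepsilon A_d\le\varepsilon$. Scale the polynomials $P_i=\sum_kP_{ik}\kappa^k$ so that $\max_i\sum_k|P_{ik}|M^{k/2}=1$. The function
\[
\mathcal H(\kappa)=\kappa^2Z^2(P_0+P_1A_d+P_2A_d^2)=\kappa^2P_0Z^2+2\kappa P_1Z\,\vartheta Z+4P_2(\vartheta Z)^2
\]
is entire, and $|\mathcal H|\lesssim1$ for $|\kappa|\le2\sqrt M$. On $[0,\sqrt M]$, by \eqref{alg},
\[
|\mathcal H|=\kappa^2Z^2\,|A_d-\varphi'|\,|P_1+P_2(A_d+\varphi')|\lesssim\varepsilon .
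\]

Consider the disc $|\kappa|<2\sqrt M$ slit along $[0,\sqrt M]$. By scaling and compactness, the harmonic measure of the slit is at least an absolute constant $\omega>0$ at all points with $|\kappa|\le\sqrt M$. The maximum principle for $\log|\mathcal H|$ (the two-constant theorem \cite{Ransford}) gives $|\mathcal H|\lesssim\varepsilon^\omega$ for $|\kappa|\le\sqrt M$.

Write $\mathcal H(\kappa)=H_0(s)+\kappa H_1(s)$. Then $|H_0|,|H_1|\lesssim\varepsilon^\omega$ on $|s|=M$. Both have the form in Lemma~\ref{indep}, since $\lfloor(n+2)/2\rfloor\le n$. By our scaling, one of their six coefficient polynomials has norm at least $1/(2\sqrt M)$. The lemma gives $1\lesssim\varepsilon^\omega$, that is, $\varepsilon\ge\Lambda^{-C}$.

\emph{Upper bound.} The potential $\varphi_0$ has degree at most $1$, because $\kappa\varphi_0'^2+d\varphi_0'-\kappa=0$. By Theorem~\ref{t1}, $(1-d^{-2})\varphi_0$ has relative error at most $1/d\le(2+d)^{-1/2}$. This settles all $n$ below any fixed bound.

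By \eqref{form}, $\varphi_{k,m}'=\kappa F_1(R)/F_2(R)$ with polynomials $F_1,F_2$ of degree at most $m+3k+3$. The identity
\[
\big(F_2(R)\varphi_{k,m}'-\kappa F_1(R)\big)\big(F_2(-R)\varphi_{k,m}'-\kappa F_1(-R)\big)=0
\]
has coefficients that are even in $R$. So $\varphi_{k,m}$ has degree at most $2(m+3k+4)$. Take $k=\lfloor n/222\rfloor$, which we may assume is at least $24$, and $m=4k+100$. The degree is then at most $14k+208\le n$. Since $\lambda\ge d/2+4k$ and $k!/k^k\le2^{1-k}$, Theorem~\ref{t2} gives
\[
\varepsilon(d,n)\le3200\Big(2+\frac d{4k}\Big)^{-k}\le(2+d/n)^{12-k}\le\Lambda^{-1/888}.\qedhere
\]
\end{proof}

Inverting these bounds, the least degree that achieves relative error $e^{-\tau}$, for $\tau\ge1$, is of order $1+\tau/\log(2+d/\tau)$, uniformly in $d$. The lower bound concerns the class \eqref{alg} only. It says nothing about formulas with nested radicals, as in \cite{SS}, or with exponentials.

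\subsection*{Special case: uniform prior}
None of the bounds degenerates at $\kappa_p=0$, so the uniform prior needs no limiting argument.

\begin{corollary}
Let $p$ be uniform on $S^{d-1}$, $d\ge2$, and let $q=M_d(\mu_q,\kappa_q)$. Then
\[
\frac{d-1}2\log\frac{1+\sqrt{1+4\kappa_q^2/d^2}}2\le\KL(q\|p)\le\frac{d+1}2\log\frac{1+\sqrt{1+4\kappa_q^2/d^2}}2 .
\]
\end{corollary}
\begin{proof}
Put $\kappa_p=0$ in Theorem~\ref{t1}. Then $r_p=d$ and $D=\frac d2\log(r_q/d)$.
\end{proof}

The complexity term in a PAC-Bayes bound with this prior is thus of order $\kappa_q^2/d$ for $\kappa_q\le d$, and grows only logarithmically in $\kappa_q$ after that.

\section{Conclusions}
A single elementary formula determines the KL-divergence between any two VMF distributions to within a factor $1\pm1/d$. Potentials of degree $n$ achieve relative error $(2+d/n)^{-\Theta(n)}$ and no better, and the explicit potentials given here attain this rate for all R\'enyi orders $0<\alpha<\infty$ at once. The exact constant in the exponent remains open.

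\end{document}
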